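# The Price of Markovian Patrols in Layered Graph Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game, a defender and an attacker each choose a path through a graph with $L$ layers. Under binary utilities, equilibrium play may require remembering the path taken so far, whereas a Markovian patrol needs only a table of transition probabilities. We ask how much interdiction probability the defender gives up by being Markovian. Keeping only the edge flow of a strategy loses a factor of $(1+o(1))\sqrt{\pi L/8}$ in the worst case. Our main result is that a different flow does much better whenever the graph has size polynomial in $L$. For every defender strategy, a single Markovian strategy retains a $1/O(\log^4|\mathcal E_d|)$ fraction of its interdiction probability against every attacker path, where $\mathcal E_d$ is the defender's edge set. This strategy is obtained by giving paths independent heavy-tailed weights. Some polylogarithmic loss is unavoidable: with general interdiction functions, there are games of size polynomial in $L$ in which every Markovian defender loses a factor of $\Omega((\log L/\log\log L)^2)$.

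## 1 Introduction

Layered graph security games (LGSGs), introduced by Černý et al. [2024], model patrolling and interdiction when both sides move through a network. A mixed strategy is a distribution over exponentially many paths. A *Markovian* strategy is much simpler, since it chooses each edge by a lottery that depends only on the current vertex.

Černý et al. show that Markovian strategies suffice for linear utilities. For binary utilities, where only the first interdiction matters, they give a small game with no Markovian equilibrium, and they regard a search over flows as unpromising. Their example does not tell us how large the loss can be. The immediate bound for the defender is a factor of $L-1$. We ask whether a patrol without memory must really lose a power of the horizon.

We make three contributions. (i) We determine the worst-case loss from replacing a defender strategy by the Markovian strategy with the same flow, including the leading constant (Section 4.1). (ii) We show that randomly reweighting the paths beforehand reduces the loss to a polylogarithm of the graph size, against all attacker paths at once (Section 4.2). (iii) We construct games, with a general interdiction function, in which every Markovian defender loses almost a squared logarithm (Section 4.3). Proofs are in the appendix.

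## 2 Related Work

Our question connects security games with the rounding of flows and with probability theory. We discuss the closest work in each area.

**Security and patrolling games.** LGSGs partially generalize the escape interdiction games of Zhang et al. [2017]. Memory is also known to help in infinite-horizon patrolling against an observing attacker, where finite-memory strategies are synthesized numerically [Kučera and Lamser, 2016; Klaška et al., 2018]. We know of no earlier sublinear bound on the loss of a Markovian defender in an LGSG.

**Submodular path problems.** Meeting a given edge set is a submodular objective. A single submodular objective over paths can be approximated within a logarithmic factor [Chekuri and Pál, 2005], now in polynomial time [Belgi and Nutov, 2026]. Prajapat et al. [2024] study Markovian policies for such objectives.

The closest result is the recursive rounding of Rohwedder and Zenklusen [2026]. It loses $O(\log L)$ when decisions depend on $O(\log L)$ earlier vertices, and $O(L^\varepsilon)$ when they depend on $O(1/\varepsilon)$ of them. In the Markovian case its guarantee is linear in $L$. Their setting includes all monotone submodular objectives and stochastic transitions. We treat only interdiction probabilities, but obtain a polylogarithmic guarantee that uses no earlier vertex.

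**Correlation gaps.** If the graph is a chain of bundles of parallel edges, Markovian strategies are product distributions. Keeping the flow then loses at most $e/(e-1)$ [Agrawal et al., 2012]. Section 4.1 gives the corresponding gap for arbitrary layered graphs.

**Probabilistic tools.** Our weights form a geometric sampling hierarchy, as in skip lists [Pugh, 1990]. Describing an object by a few samples before taking a union bound goes back to Maurey [Pisier, 1981]. Our Gaussian potential is in the spirit of Mertens and Zamir [1977]. The lower bound uses the forward–backward martingale decomposition [Lyons and Zheng, 1988; Naor et al., 2006]. Its recursion resembles the resistance bounds for tree percolation [Lyons, 1992] and the integrality gaps of Halperin et al. [2007].

## 3 Markovian Strategies in LGSGs

The defender and the attacker have directed graphs $\mathcal G_d=(\mathcal V,\mathcal E_d)$ and $\mathcal G_a=(\mathcal V,\mathcal E_a)$ with $L\ge2$ layers and a single source. Edges join consecutive layers, and parallel edges are allowed. *Round $t$* consists of the edges from layer $t$ to layer $t+1$. Each player chooses a path from the source to the last layer. We discard edges that lie on no such path.

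**Targets and interdiction.** An attacker path $p_a$ ends at a target of value $r^\odot(p_a)\ge0$. An arbitrary function $R:\mathcal E_d\times\mathcal E_a\to\{0,1\}$ specifies interdiction. Let
$$S(p_a)=\{e\in\mathcal E_d: R(e,e_a)=1\text{ for some }e_a\in p_a\}.$$

### 3.1 Interdiction Probabilities

For a distribution $x$ over defender paths and a set $S\subseteq\mathcal E_d$, let $x[S]$ be the probability that the path uses an edge of $S$. The attacker's binary utility is
$$u_{\rm BIN}(x,p_a)=r^\odot(p_a)\,\bigl(1-x[S(p_a)]\bigr).$$
The game is zero-sum. With unit target values, the defender's equilibrium strategies are those that attain
$$\mathrm{val}=\max_x\min_{p_a}x[S(p_a)].$$

### 3.2 Flows

Let $f$ be a nonnegative flow from the source to the last layer, and let $f(v)$ be the flow through $v$. The Markovian strategy $y_f$ leaves $v$ along $e$ with probability $f(e)/f(v)$. Every Markovian strategy has this form. The edge marginals of a strategy $x$ are a flow, and we write $\bar x$ for its Markovian strategy. We define $\mathrm{val}_{\rm M}$ like $\mathrm{val}$, but maximize over Markovian strategies only.

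**Example 1.** Consider two successive choices between an upper and a lower edge, as faced by the attacker in Example 1 of Černý et al. Let $x$ play $UU$ and $DD$ with probability $1/2$ each. If $S$ consists of the first upper edge and the second lower edge, then $x[S]=1$ and $\bar x[S]=3/4$.

Here $x$ is a mixture of two Markovian strategies but is not Markovian. Because of this nonconvexity, the minimax theorem does not turn good Markovian best responses into a good Markovian strategy.

### 3.3 Two Constructions

**Inspection games.** Suppose that $\mathcal E_d$ is partitioned into an even number $M\le2(L-1)$ of paths, called *routes*. In the *inspection game*, the attacker names $M/2$ routes and one edge on each. It is interdicted if the defender uses a named edge. All targets have value one.

This is an LGSG of size polynomial in $L$. The attacker has a vertex $(c,i,e)$ for each step $c\le M/2$, route $i$ and edge $e$ on that route. It may move from the source to any $(1,i,e)$, and from $(c,i,e)$ to $(c+1,i',e')$ when $i<i'$. Dummy vertices pad the graph to $L$ layers. We set $R(e,e_a)=1$ exactly when $e_a$ enters a vertex labeled with $e$. This function relates edges in different rounds, as the LGSG model permits.

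Every inspection game has $\mathrm{val}=1/2$, and every equilibrium strategy of the defender has flow $1/M$ on each edge. Indeed, a uniformly random route interdicts with probability $1/2$. Conversely, the attacker can name the $M/2$ edges of least flow in any round. Their total flow is below $1/2$ unless the flow in that round is uniform.

**Walls.** The wall $H(N,n)$ is the odd–even transposition network. It has an edge $(t,j)$ for each round $1\le t\le n$ and position $1\le j\le N$. All edges of round $1$ leave the source, and all edges of round $n$ enter one sink. For $t<n$ and $j\equiv t\pmod 2$ with $1\le j<N$, a single vertex joins the edges $(t,j),(t,j+1)$ to $(t+1,j),(t+1,j+1)$. An unpaired position has its own vertex.

A *wire* is a path that changes position at every paired vertex. It moves one position per round until it reaches position $1$ or $N$, waits one round, and turns back. The $N$ wires partition the edges.

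## 4 The Price of Markovian Patrols

### 4.1 Keeping the Flow

The obvious way to remove memory is to replace $x$ by $\bar x$. This preserves the expected number of edges used in every set. The loss comes from concentrating those edges on a few unlikely paths.

**Proposition 1.** *For every defender strategy $x$ and every $S\subseteq\mathcal E_d$,*
$$x[S]\le(2+\sqrt{2L})\,\bar x[S]\qquad\text{and}\qquad x[S]\le(1+o(1))\sqrt{\pi L/8}\;\bar x[S],$$
*where the $o(1)$ term depends only on $L$ and vanishes as $L\to\infty$.*

The constant cannot be improved, even by choosing among the equilibria.

**Proposition 2.** *For every $L\ge3$ there is an inspection game with $L$ layers, and hence $\mathrm{val}=1/2$, in which every equilibrium strategy $x$ of the defender satisfies*
$$\min_{p_a}\bar x[S(p_a)]=(1+o(1))\sqrt{2/(\pi L)}.$$

The game is played on a wall. A wire sweeps across about $L$ positions, while $\bar x$ is a simple random walk and covers about $\sqrt L$ of them.

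### 4.2 Reweighting the Paths

We now allow the flow to change. Algorithm 1 takes a list of defender paths, again called routes, which may overlap or repeat. It does not use the attacker's graph, the interdiction function or the target values.

> **Algorithm 1: Heavy-Tailed Reweighting**
>
> **Require:** routes $\gamma_1,\dots,\gamma_N$, with $N\ge2$
>
> 1. Set $K=2\lceil\log_2(2N)\rceil$ and $J=\lfloor\log_2(12KN)\rfloor$.
> 2. Draw independent $w_i\in\{1,2,4,\dots,2^J\}$ with $\Pr(w_i\ge2^j)=2^{-j}$ for $0\le j\le J$.
> 3. Set $f(e)=\sum_{i:\,e\in\gamma_i}w_i$.
> 4. Return $y_f$.

**Proposition 3 (main result).** *There is an absolute constant $C_0$ such that, with probability at least $1/2$, the output $y$ of Algorithm 1 satisfies*
$$y[S]\ \ge\ \frac{1}{C_0\log(NL)\log^3N}\cdot\frac{|\{i:\gamma_i\cap S\ne\emptyset\}|}{N}$$
*for all $S\subseteq\mathcal E_d$ simultaneously.*

For one fixed set $S$, such a bound is easy, because some route through $S$ is likely to be heavy. The attacker, however, chooses $S$ after seeing the weights and can avoid the heavy routes.

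The proof shows that avoiding them is not enough. A patrol that lingers near $S$ crosses many routes, and some of these are heavy. Their flow forces the surrounding region, and hence $S$, to be visited often. That region itself depends on the weights. We handle this dependence by describing the region through sample walks, each specified by only a starting vertex and a length.

**Proposition 4.** *There is a factor $\rho=O(\log^4(2|\mathcal E_d|))$ for which the following hold in every LGSG with binary utilities.*

1. *For every defender strategy $x$, some Markovian $y$ satisfies $y[S]\ge x[S]/\rho$ for all $S$. In particular, $\mathrm{val}_{\rm M}\ge\mathrm{val}/\rho$.*
2. *If $x$ has support size $k\ge2$, one run of Algorithm 1 on at most $2k$ routes achieves the factor $O(\log(kL)\log^3k)$ with probability at least $1/2$.*
3. *For nonnegative target values and $0<\eta<1$, there is a Markovian strategy such that $\lceil\rho\ln(1/\eta)\rceil$ independent patrols drawn from it hold the attacker to at most its original equilibrium utility plus $\eta\max r^\odot$.*

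Part 2 applies directly to the sparse strategies produced by the double oracle method of Černý et al. It needs $x$ as input, so it does not bypass the hardness of computing equilibria.

### 4.3 Limits of Markovian Strategies

No choice of flow achieves a constant factor in general, or even a logarithmic one.

**Proposition 5.** *There are inspection games with arbitrarily large $L$, of size polynomial in $L$, in which*
$$\mathrm{val}=\frac12\qquad\text{and}\qquad\mathrm{val}_{\rm M}=O\!\left(\Bigl(\frac{\log\log L}{\log L}\Bigr)^2\right).$$

We nest walls inside walls. Where the defender's flow is uneven, the attacker names lightly used edges. Where it is nearly uniform, the patrol diffuses, and the attacker names edges along a path that every wire crosses but the patrol rarely meets.

*Remark.* The attacker's escape probability has no comparable guarantee. Extend the example of Černý et al. to a chain of $n$ upper/lower choices. Give the defender two paths, one interdicting all upper edges and the other all lower edges. The attacker can guarantee escape with probability $1/2$. A Markovian attacker that takes the upper edges with probabilities $q_1,\dots,q_n$ guarantees only $\min\{\prod_tq_t,\prod_t(1-q_t)\}\le2^{-n}$.

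## 5 Conclusion

A defender that forgets its history and keeps its flow can lose a factor of order $\sqrt L$ in interdiction probability. With a suitable flow, the loss is polylogarithmic in the graph size. Our bounds place the exponent of the logarithm between $2$ and $4$, and we have not closed this gap. We also do not know whether a polylogarithm of $L$ alone suffices on very large graphs. Our lower bounds use general interdiction functions, so they do not decide the conjecture of Černý et al. on identical graphs with shared-edge interdiction.

## A Proofs

### Proposition 1 (keeping the flow loses at most $(1+o(1))\sqrt{\pi L/8}$)

*Proof.* Let $n=L-1$ and $\alpha=\bar x[S]$. Let $u(v)$ be the probability under $\bar x$ that $S$ has been used before $v$, given that $v$ is visited. Put $u(e)=1$ for $e\in S$, and let $u(e)$ be the value at the tail of $e$ otherwise.

Draw a path $v_0,e_1,v_1,\dots,e_n,v_n$ from $x$. Set $U_t=u(v_t)$, $V_t=u(e_t)$ and $\Delta_t=V_t-U_t$. Since $x$ and $\bar x$ have the same edge marginals,
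$$U_0=0,\quad V_t\ge U_{t-1},\quad \mathbb E[\Delta_t\mid v_t]=0,\quad \mathbb EU_t\le\mathbb EU_n=\alpha .$$
Telescoping, and using $\mathbb E\Delta_t^2=\mathbb EV_t^2-\mathbb EU_t^2$, gives
$$\sum_t\mathbb E(V_t-U_{t-1})=\alpha,\qquad \sum_t\mathbb E\Delta_t^2\le\sum_t\mathbb E(V_t^2-U_{t-1}^2)\le2\alpha.\tag{1}$$

**The first bound.** If the path meets $S$, the sequence $U_0^2,V_1^2,U_1^2,\dots$ rises from $0$ to $1$. Its expected total increase is therefore at least $x[S]$. Since $(U_t^2-V_t^2)_+\le2U_t(-\Delta_t)_+$ and $\Delta_t$ has conditional mean zero, Cauchy–Schwarz gives
$$x[S]\le2\alpha+\sum_t\mathbb E\,U_t|\Delta_t|\le2\alpha+\sqrt{n\alpha\cdot2\alpha}.$$

**The sharp bound.** For $z\ge0$, let $g(z)=\sqrt{2/\pi}\,e^{-z^2/2}$ and $G(z)=\int_z^\infty g$. For $\tau\in(0,1)$ and $u=G(z)$, put $\beta=\sqrt{\tau/(1-\tau)}$ and
$$\phi(\tau,u)=\int_z^\infty G(\beta s)g(s)\,ds,\qquad\phi(\tau,0)=0.$$
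Differentiation gives
$$\phi_u=G(\beta z)\in[0,1],\qquad \phi_{uu}=\frac{\beta g(\beta z)}{g(z)}>0,\qquad-\phi_\tau=\frac{\beta'g(\beta z)g(z)}{1+\beta^2}>0.$$
Since $2\beta\beta'=(1+\beta^2)^2$, the function $\kappa=\sqrt{-2\phi_\tau\phi_{uu}}$ equals $\sqrt{1+\beta^2}\,g(\beta z)$. Hence $\int_0^1\kappa\,du=\sqrt{2/\pi}$ for every $\tau$.

Fix $\eta\in(0,1/4)$, and let $h=(1-2\eta)/n$ and $\tau_t=\eta+(t-1)h$. Define the nonnegative variables
$$A_t=\phi(\tau_t,U_t)-\phi(\tau_{t+1},U_t),\qquad B_t=\phi(\tau_t,V_t)-\phi(\tau_t,U_t)-\phi_u(\tau_t,U_t)\Delta_t.$$
Telescoping and (1) give
$$\sum_t\mathbb E(A_t+B_t)\le\sum_t\mathbb E\bigl[\phi(\tau_t,V_t)-\phi(\tau_t,U_{t-1})\bigr]\le\alpha.\tag{2}$$

The function $\kappa$ is bounded for $\tau\in[\eta,1-\eta]$. We can therefore choose a smooth $\chi:[0,1]\to[0,1]$, vanishing on some $[0,\delta]$ with $\delta>0$, such that $I(\tau)=\int_0^1\chi\kappa\,du\ge(1-\eta)\sqrt{2/\pi}$ on this range. Put $\psi(\tau,u)=I(\tau)^{-1}\int_0^u\chi\kappa$. This function is smooth, equals $0$ at $u=0$ and $1$ at $u=1$, and satisfies $|\psi_\tau|=O_\eta(u)$.

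Apply the total-increase argument to
$$\psi(\tau_1,U_0),\ \psi(\tau_1,V_1),\ \psi(\tau_1,U_1),\ \psi(\tau_2,U_1),\ \dots$$
The steps from $U_{t-1}$ to $V_t$ and the steps in $\tau$ contribute $O_\eta(\alpha)$ in expectation. Taylor's theorem on the remaining steps, together with (1), gives
$$x[S]\le\tfrac12\sum_t\mathbb E\,\psi_u(\tau_t,U_t)|\Delta_t|+O_\eta(\alpha).\tag{3}$$

Only terms with $U_t\ge\delta$ contribute. On $[\eta,1-\eta]\times[\delta/2,1]$, both $-\phi_\tau$ and $\phi_{uu}$ are positive and uniformly continuous. So there is $\zeta=\zeta(\eta)>0$ with the following property for all large $n$. Whenever $U_t\ge\delta$ and $|\Delta_t|\le\zeta$,
$$A_t+B_t\ge(1-\eta)\bigl(-h\phi_\tau+\tfrac12\phi_{uu}\Delta_t^2\bigr)\ge(1-\eta)\sqrt h\,\kappa\,|\Delta_t|,$$
with all functions evaluated at $(\tau_t,U_t)$. By (1), the terms with $|\Delta_t|>\zeta$ contribute $O_\eta(\alpha)$ to (3). Combining (2) and (3) yields
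$$x[S]\le\frac{\sqrt{\pi n/8}}{(1-\eta)^2\sqrt{1-2\eta}}\,\alpha+O_\eta(\alpha).$$
Since $\eta$ was arbitrary, the claim follows. ∎

### Proposition 2 (the constant is attained at equilibrium)

*Proof.* Let $n=L-1$, and take the inspection game on $H(2n,n)$ whose routes are the wires. Every equilibrium strategy $x$ has uniform flow, so $\bar x$ tosses a fair coin at each paired vertex.

Let $S=\{(t,n):1\le t\le n\}$. A wire needs at least $2n-1$ rounds to return to position $n$. These edges therefore lie on $n$ distinct wires, and the attacker can name them.

Label a vertex pairing positions $j$ and $j+1$ by $j+\frac12$. Away from the boundary, the labels visited by $\bar x$ form a simple random walk, and using $S$ means stepping across $n$. The boundary is too distant to affect returns to $S$. After a use of $S$, the probability of no further use in the next $s$ rounds is thus
$$2^{-s}\binom{s}{\lfloor s/2\rfloor}\sim\sqrt{2/(\pi s)},$$
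by the reflection principle. Summing over the last use of $S$ gives
$$\bar x[S]=\frac1{2n}\sum_{s=0}^{n-1}2^{-s}\binom{s}{\lfloor s/2\rfloor}\sim\sqrt{\frac2{\pi n}}.$$
Proposition 1 gives the matching lower bound against every attacker path. ∎

### Proposition 3 (reweighting works for all sets at once)

Restrict the graph to the union of the routes, and subdivide every edge. This leaves Markovian strategies unchanged and lets us treat $S$ as a set of vertices. Paths now have fewer than $2L$ vertices. A walk *meets* a route if they share a vertex.

Fix the weights for the moment. Put $W=\sum_iw_i$ and let $Y$ be a path drawn from $y=y_f$, so that $Y$ visits $v$ with probability $f(v)/W$. For a nonempty set $S$, define
$$P=2W\,y[S],\qquad u(v)=\Pr(Y\text{ visits }S\text{ at or before }v\mid Y\text{ visits }v).$$
Note that $P\ge2$.

For $\theta\in[0,1]$, a *$\theta$-probe* is the following random walk. With probability $1/2$ it is empty. Otherwise, draw $Y$ conditioned on visiting $S$. The probe starts at the first vertex of $Y$ in $S$ and follows $Y$ as long as $u\ge\theta$. In particular, all its vertices have $u\ge\theta$.

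**Lemma 1.** *A $\theta$-probe visits $v$ with probability at least $f(v)(u(v)-\theta)/P$.*

*Proof.* Assume $u(v)>\theta$. With probability $u(v)f(v)/W$, the path $Y$ visits $v$ and has visited $S$ by then. On this event, the probe cut from $Y$ fails to reach $v$ only if some vertex with $u<\theta$ lies between the first visit to $S$ and $v$.

For $z$ with $u(z)<\theta$, let $E_z$ be the event that $Y$ visits $v$ and that $z$ is its last vertex before $v$ with $u<\theta$. Failure implies that some $E_z$ occurs and that $S$ is visited before $z$. By the Markov property at $z$, this has probability $u(z)\Pr(E_z)$. The events $E_z$ are disjoint, so failure has probability at most $\theta f(v)/W$. Subtract, and divide by $2y[S]=P/W$. ∎

Now run $m$ independent $\theta'$-probes, followed by $m$ independent $\theta$-probes. Call a route *new* if the second group meets it and the first does not. Let $D(m)$ be the expected number of new routes, and let $D_j(m)$ be the expected number of new routes with $w_i\ge2^j$. These expectations are over the probes only. Put
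$$\ell=\ln\bigl(16(J+1)(4NL^2)^2\bigr)=O(\log(NL)).$$

**Lemma 2.** *With probability at least $3/4$ over the weights, the following hold for all nonempty $S$, all $\theta,\theta'$, all $m\ge1$ and all $0\le j\le J$:*
$$D(m)\le2^{j+1}\bigl(D_j(m)+m\ell\bigr),\qquad 2^jD_j(m)\le2D(m)+2^jm\ell.\tag{4}$$

*Proof.* Fix $m$ and $j$, and let $\varphi$ be one of the two functions
$$\varphi(w)=2^{-j-1}-\mathbf 1[w\ge2^j],\qquad \varphi(w)=\mathbf 1[w\ge2^j]-2^{1-j}.$$
Both satisfy $\mathbb Ee^{\varphi(w_i)}\le1$, because $1-1/e\ge1/2$ and $e-1\le2$.

Let $\omega=(\omega_{s,v})$ be independent uniform seeds, indexed by $s\le2m$ and vertices $v$. Walk number $s$ uses $\omega_{s,v}$ to leave $v$ with the probabilities $f(e)/f(v)$. This choice depends only on the seed and on the weights of the routes through $v$.

A *plan* $\Pi$ specifies, for each of the $2m$ walks, a starting vertex and a number of vertices to visit, possibly zero. There are at most $(4NL^2)^{2m}$ plans. Let $F(\Pi)$ be the set of routes met by one of the last $m$ walks and none of the first $m$.

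Fix $\Pi$ and $\omega$. Run the walks in order, and reveal the weight of a route when it is first met. The weights already revealed determine which route is revealed next and whether it belongs to $F(\Pi)$. Each newly revealed weight therefore has its original distribution, conditionally on the past. It follows that
$$\mathbb E_w\exp\sum_{i\in F(\Pi)}\varphi(w_i)\le1.$$
Hence the variable
$$Z(w)=\mathbb E_\omega\sum_\Pi\exp\sum_{i\in F(\Pi)}\varphi(w_i)$$
has mean at most $(4NL^2)^{2m}$. By Markov's inequality and a union bound over $m$, $j$ and the two functions $\varphi$, with probability at least $3/4$ all these variables satisfy
$$Z(w)\le8(J+1)2^m(4NL^2)^{2m}\le e^{m\ell}.$$

Fix such weights, and then any $S,\theta,\theta'$. We can generate the probes from $\omega$. Draw their emptiness coins and starting vertices independently of $\omega$, follow the seeds, and stop according to $u$. This defines a random plan $\Pi^*$, which depends on $\omega$. Whatever that dependence, Jensen's inequality gives
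$$\mathbb E\sum_{i\in F(\Pi^*)}\varphi(w_i)\le\ln\mathbb E\exp\sum_{i\in F(\Pi^*)}\varphi(w_i)\le\ln Z(w)\le m\ell.$$
The two choices of $\varphi$ give (4). ∎

*Proof of Proposition 3.* Since $\mathbb Ew_i=1+J/2$, with probability at least $1/2$ we have both (4) and $W\le4N(1+J/2)$. Fix such weights and a nonempty $S$. Let $A$ be the set of routes that meet $S$. We show that
$$|A|=O(K^2\ell P).\tag{5}$$
This suffices, because $y[S]=P/(2W)$ and $J,K=O(\log N)$. We may assume $P\le N$, since otherwise (5) is immediate.

**Choosing the thresholds.** Let $h_i(\theta)$ be the probability that a $\theta$-probe meets route $i$. It is nonincreasing in $\theta$. For $i\in A$ and $\theta\le1/2$, Lemma 1 gives
$$1/(2P)\le h_i(\theta)\le1/2.$$
Put $\theta_k=k/(2K)$ for $0\le k\le K$. For each $i\in A$, the inequality $h_i(\theta_{k-1})>2h_i(\theta_k)$ holds for at most $\log_2P\le K/2$ values of $k$. So for some $k\ge1$, writing $a_i=h_i(\theta_k)$ and $b_i=h_i(\theta_{k-1})$, at least half of the routes in $A$ satisfy $b_i\le2a_i$. Call these routes *stable*.

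Any route with $a_i>0$, whether or not it lies in $A$, contains a vertex with $u\ge\theta_k$. Lemma 1 at that vertex gives
$$a_i>0\quad\Longrightarrow\quad b_i\ge\frac{w_i}{2KP}.\tag{6}$$
Take $\theta=\theta_k$ and $\theta'=\theta_{k-1}$ in Lemma 2. Route $i$ is then new with probability
$$g_i(m)=(1-b_i)^m\bigl(1-(1-a_i)^m\bigr),$$
and $g_i(2m)\le2(1-b_i)^mg_i(m)$.

**Few routes are new.** Let $m\le P$ be a power of two, and let $j$ be the least integer with $2^jm\ge6KP$. Then $2^jm\le12KP$ and $0\le j\le J$. By (6), a route with $w_i\ge2^j$ has $a_i=0$ or $b_i\ge3/m$. Therefore
$$D_j(2m)\le2e^{-3}D_j(m)\le D_j(m)/8.$$
Applying both inequalities in (4),
$$D(2m)\le\tfrac14\,2^jD_j(m)+4\cdot2^jm\ell\le\tfrac12D(m)+51KP\ell.$$
When $m=1$, the alternative $b_i\ge3$ is impossible. So $D_j(1)=0$ for the corresponding $j$, and (4) gives $D(1)\le24KP\ell$. By induction, $D(m)\le102KP\ell$ for every power of two $m\le P$.

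**Every stable route is new at some scale.** For a stable route $i$, choose a power of two $m$ with $1/4<mb_i\le1/2$. Then $m\le P$, and
$$g_i(m)\ge\tfrac12(1-e^{-1/8})\ge\tfrac1{18}.$$
There are at most $K/2$ powers of two up to $P$. Summing over them,
$$\frac{|A|}{36}\le\sum_mD(m)\le51K^2P\ell,$$
which proves (5). ∎

### Proposition 4 (consequences for games)

*Proof.* For part 2, list each path $\gamma$ in the support $\lceil k\,x(\gamma)\rceil$ times. The list has at most $2k$ entries, and a fraction at least $x[S]/2$ of them meets $S$. Apply Proposition 3.

For part 1, let $m=|\mathcal E_d|\ge L-1$, and sample $8m^2$ paths from $x$. If $x[S]\ge1/m$, the Chernoff bound shows that fewer than $4m^2x[S]$ samples meet $S$ with probability at most $e^{-m}$. Since $2^me^{-m}<1$, some outcome avoids this event for all such $S$.

For each edge, add $8m$ copies of a path through it. These copies handle the sets with $x[S]<1/m$. The list now has $16m^2$ entries, and a fraction at least $x[S]/4$ meets $S$, for every $S$. Apply Proposition 3.

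For part 3, apply part 1 to an equilibrium strategy $x$. All the patrols miss $S$ with probability at most
$$(1-x[S]/\rho)^{\rho\ln(1/\eta)}\le\eta^{x[S]}\le1-x[S]+\eta,$$
where the last step uses convexity. Take $S=S(p_a)$ and multiply by $r^\odot(p_a)$. ∎

### Proposition 5 (every Markovian strategy can lose almost a squared logarithm)

Let $H=H(N,2N)$. For a unit flow $f$ on $H$, let $a_i$ be the least flow on an edge of wire $i$. Note that $\sum_ia_i\le1$.

**Lemma 3.** *There is an absolute constant $C\ge20$ with the following property. Suppose that $N^{-1/2}\le\sigma\le1/20$ and $\sum_i\sqrt{a_i/N}\ge1-\sigma$. Then one can choose an edge $e_i$ on each wire $i$ so that*
$$\sum_if(e_i)\le1+C\sigma\qquad\text{and}\qquad y_f[\{e_1,\dots,e_N\}]\le C\sigma.$$

*Proof.* Put $s_i=\sqrt{Na_i}$. The average of $s_i^2$ lies in $[1-2\sigma,1]$, and the average of $(s_i-1)^2$ is at most $2\sigma$. Since $(s^2-4)_+\le4(s-1)^2$,
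$$F:=\sum_i\min\{a_i,4/N\}\ge1-10\sigma\ge1/2.$$
Let $f_0$ send $\min\{a_i,4/N\}$ along wire $i$. Then $f_1=f-f_0$ is a nonnegative flow of value at most $10\sigma$.

**Choosing the edges.** In each round, partition $[0,F)$ into consecutive half-open intervals $I(e)$ of lengths $f_0(e)$, in order of position. At an internal vertex $v$, flow conservation shows that the incoming and outgoing intervals have the same union $I(v)$. Its length is at most $8/N$. For $z\in[0,F)$, the edges with $z\in I(e)$ therefore form a path $\pi_z$.

Within $2N$ rounds, every wire visits both position $1$ and position $N$. It must therefore share an edge with $\pi_z$ or change sides with it. In either case they share an internal vertex. Let $e_i$ be the edge of wire $i$ entering such a vertex. We choose $z$ uniformly at random.

**Their total flow.** The edges $e_i$ are distinct, so $\sum_if(e_i)\le1+\sum_{v:\,z\in I(v)}f_1(v)$, where the sum is over internal vertices. The expectation of that sum is at most $(16/N)\cdot2N\cdot10\sigma=320\sigma$.

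**The probability of using them.** Draw a path from $y_f$, with edges $q_1,\dots,q_{2N}$ and internal vertices $v_1,\dots,v_{2N-1}$. It uses some $e_i$ only if $z\in\bigcup_tI(v_t)$. Let $c(\cdot)$ denote the midpoint of an interval, or its location if it has length zero. The probability over both $z$ and the path is then at most
$$2\Bigl(\mathbb E\bigl[\max_tc(v_t)-\min_tc(v_t)\bigr]+8/N\Bigr).\tag{7}$$
Write
$$c(v_t)-c(v_1)=\sum_{s=2}^t\bigl(c(q_s)-c(v_{s-1})\bigr)-\sum_{s=2}^t\bigl(c(q_s)-c(v_s)\bigr).$$
Every summand has absolute value at most $4/N$.

Over the edges leaving $v$, we have $\sum_ef_0(e)(c(e)-c(v))=0$. So a summand of the first sum has conditional mean, given the past, of absolute value at most $(4/N)f_1(v_{s-1})/f(v_{s-1})$. These bounds have total expectation at most $80\sigma$. Subtracting the conditional means leaves a martingale of variance at most $32/N$. By Doob's inequality, the partial sums have expected range $O(\sigma+N^{-1/2})$.

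The reversed path is also Markovian, with transition probabilities $f(e)/f(v)$ on incoming edges. The same argument therefore bounds the expected range of the second sum. Thus (7) is $O(\sigma)$. By Markov's inequality, some $z$ satisfies both conclusions. ∎

Let $G_0$ be a single edge. Obtain $G_k$ from $H$ by replacing each edge with a copy of $G_{k-1}$. A route of $G_k$ follows one wire of $H$ and uses the same route of $G_{k-1}$ in every copy along it. The $N^k$ routes partition the edges.

For a strategy $y$ and an edge set $S$, let $\mu(S)$ be the fraction of routes avoiding $S$, and let
$$h(y,S)=-\ln\mathbb E_{Y\sim y}\,2^{-|Y\cap S|}.$$
Define $c_0>0$ by $8C(C+2)^2c_0^2=1$. Then $Cc_0\le1/4$ and $(C+2)c_0<1$. Fix a depth $d$, and let $N$ be the least even integer with $N\ge(d+1/c_0)^2$.

**Lemma 4.** *For every $k\le d$, every Markovian $y$ on $G_k$ and every $\lambda\ge0$, some edge set $S$ satisfies*
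$$\lambda h(y,S)+\mu(S)\le\frac{\sqrt\lambda}{1+c_0k}.$$

*Proof.* For $k=0$, the better of the two possible sets gives $\min\{1,\lambda\ln2\}\le\sqrt\lambda$.

For $k\ge1$, put $r=1+c_0(k-1)$ and $\sigma=c_0/r$. Then $N^{-1/2}\le\sigma\le1/20$. If $\sqrt\lambda\ge r+c_0$, take $S=\emptyset$. So assume $\sqrt\lambda\le2r$. It suffices to obtain the bound $(1-\sigma)\sqrt\lambda/r$, which is at most $\sqrt\lambda/(r+c_0)$.

The strategy $y$ induces a Markovian strategy $y_f$ on the outer wall, with $f$ a unit flow. It also induces a Markovian strategy in each copy of $G_{k-1}$, chosen arbitrarily if the copy is never entered. Given the outer path, the paths within the copies are independent.

Suppose we have chosen an edge $e_i$ on each wire and a number $t\in(0,1]$. In the copy at $e_i$, apply the induction hypothesis with $\lambda_i=\lambda t^2Nf(e_i)$. Let $S_i$ be the resulting set, and let $h_i$ be its value of $h$ in that copy. Put $S=\bigcup_iS_i$ and $m=\sum_if(e_i)h_i$. Averaging the $N$ inequalities gives
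$$\lambda t^2m+\mu(S)\le\frac{t\sqrt\lambda}{r}\sum_i\sqrt{f(e_i)/N}.\tag{8}$$
Let $X$ be the sum of $h_i$ over the edges $e_i$ used by the outer path. Then $\mathbb EX=m$ and $h(y,S)=-\ln\mathbb Ee^{-X}$.

**Case 1: $\sum_i\sqrt{a_i/N}<1-\sigma$.** Take $t=1$, and let $e_i$ be an edge of least flow on wire $i$. Jensen's inequality gives $h(y,S)\le m$, so (8) is the required bound.

**Case 2: $\sum_i\sqrt{a_i/N}\ge1-\sigma$.** Take the edges of Lemma 3, and put $t=1-(C+2)\sigma$ and $\eta=C\sigma\le1/4$. We claim that
$$h(y,S)\le t^2m+4\eta(1-t)^2.\tag{9}$$
This is clear if $m=0$. Otherwise, since $X$ vanishes outside an event of probability at most $\eta$, concavity gives
$$Q:=1-\mathbb Ee^{-X}\le\eta(1-e^{-m/\eta}).$$
Using $-\ln(1-Q)\le Q/(1-Q)$ and $1/(1-e^{-s})\ge1/s+1/2$, we obtain
$$\frac1{h(y,S)}\ge\frac1Q-1\ge\frac1m+\frac1{2\eta}-1\ge\frac1m+\frac1{4\eta}.$$
The minimum of the right side of (9) over all real $t$ is $(1/m+1/(4\eta))^{-1}$, which proves the claim.

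By Cauchy–Schwarz, $t\sum_i\sqrt{f(e_i)/N}\le t(1+C\sigma)\le1-2\sigma$. Combining (8) and (9),
$$\lambda h(y,S)+\mu(S)\le(1-2\sigma)\frac{\sqrt\lambda}r+4C(C+2)^2\sigma^3\lambda.$$
Since $\sqrt\lambda\le2r$ and $\sigma r=c_0$, the last term is at most $8C(C+2)^2c_0^2\,\sigma\sqrt\lambda/r=\sigma\sqrt\lambda/r$. This completes the induction. ∎

*Proof of Proposition 5.* Take the inspection game on the depth-$d$ graph above. It has $N^d$ routes and $L=(2N)^d+1$ layers. Since $N=\Theta(d^2)$, we have $d=\Theta(\log L/\log\log L)$. As in every inspection game, $\mathrm{val}=1/2$.

Given a Markovian $y$, apply Lemma 4 with $k=d$ and $\lambda=(1+c_0d)^2/4$. The resulting set has $\mu(S)\le1/2$ and $h(y,S)\le2/(1+c_0d)^2$. The attacker can therefore name half of the routes and an edge of $S$ on each. It is interdicted with probability at most
$$y[S]\le2\bigl(1-\mathbb E\,2^{-|Y\cap S|}\bigr)\le2h(y,S)\le\frac4{(1+c_0d)^2}.\qquad∎$$
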